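# A Single-Sample Proof of the Margin Bounds for Boolean Combinations of Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Anthony's generalization error bounds for a fixed Boolean function of several classifiers, each with its own margin. The proof expands a product over the subsets of the sample and then applies Markov's inequality. It needs no second sample, no random permutations or signs, and no concentration inequality. The general bound and the zero-error bound follow from the same calculation. Both come out slightly stronger than the originals: the leading constants are halved, and the covering numbers are taken on $m$ points instead of $2m$. We also give complete proofs of the version in which the margins are chosen after learning, and of the special case of 'parallel perceptrons'.

## 1 Introduction

Suppose that the outputs of $k$ classifiers, each the sign of a real function, are combined by a fixed Boolean function. Anthony [1] (see also [2]) bounded the generalization error of such a combination in terms of the margins of the $k$ constituents. We give a simpler proof of his main result, Theorem 4.1 of [1]. To each classifier we attach a product with one factor for each sample point, which is large when the sample makes the classifier look better than it is. Multiplying out the product shows that its supremum over all classifiers has expectation at most the size of a cover, and the theorem follows from Markov's inequality. For completeness, we then derive the other two theorems of [1], keeping the numbering used there. No proof below depends on a cited result.

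## 2 Boolean combinations of classifiers

Throughout, $F_1,\ldots,F_k$ are non-empty sets of real functions on a domain $X\subseteq\mathbb{R}^n$, and $g:\{0,1\}^k\to\{0,1\}$ is an arbitrary fixed function. Let $\mathrm{sgn}(u)$ be $1$ for $u\ge 0$ and $0$ for $u<0$. Each tuple $f=(f_1,\ldots,f_k)$ in $\mathcal{F}=F_1\times\cdots\times F_k$ determines a classifier

$$h_f(x)=g\big(\mathrm{sgn}(f_1(x)),\ldots,\mathrm{sgn}(f_k(x))\big),$$

whose *constituent functions* are the $f_i$. These classifiers make up the class called $g(\mathcal F)$ in [1]. We index them by tuples because two tuples may give the same classifier with different margins. All the bounds hold for every tuple.

## 3 Generalization error

Let $P$ be a probability measure on $Z=X\times\{0,1\}$, and let the sample $s=(z_1,\ldots,z_m)$, where $z_j=(x_j,b_j)$, have distribution $P^m$. Put $\ell_f(x,b)=1$ if $h_f(x)\neq b$, and $\ell_f(x,b)=0$ otherwise. The *generalization error* of $h_f$ is

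$$\mathrm{er}_P(h_f)=\int \ell_f\,dP.$$

As in [1], we take measurability for granted. What we need is that the constituent functions, and the suprema over $\mathcal F$ in Section 6, be measurable. For countable classes of measurable functions this is automatic.

The usual way to bound $\mathrm{er}_P$ uniformly over a class is the double-sample method of Vapnik and Chervonenkis [17], adapted to margins in [3, 5, 6, 9], among other places. The proof in [1] is of this kind. It introduces a second sample by means of Chebyshev's inequality, swaps the two samples at random, compares each classifier with an approximating classifier at half the margin, and applies Hoeffding's inequality. The zero-error case needs another symmetrization and a counting argument.

The most economical versions of the method that we know use exponential moments and Jensen's inequality in place of the Chebyshev step; see Catoni [7] and Portier [15], who work without margins. They still introduce a second sample, average over exchanges between the samples, and estimate the resulting moment generating function. The proof below replaces these steps by the expansion of one product.

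We use the notion of margin from [1].

**Definition 3.1** *Let $\Gamma=(\gamma_1,\ldots,\gamma_k)$ have positive entries, and let $f\in\mathcal F$. Put $\ell_f^\Gamma(x,b)=0$ if $h_f(x)=b$ and $|f_i(x)|\ge\gamma_i$ for every $i$, and put $\ell^\Gamma_f(x,b)=1$ otherwise. The* empirical error at margin $\Gamma$ *is*

$$\mathrm{er}_s^\Gamma(h_f)=\frac1m\sum_{j=1}^m \ell_f^\Gamma(z_j).$$

## 4 Generalization error bounds

Let $F$ be a set of real functions on $X$. A set $C$ of real functions on $X$ is an *$\epsilon$-cover* of $F$ on the points $x_1,\ldots,x_m$ if for each $\phi\in F$ there is $c\in C$ with $\max_j|\phi(x_j)-c(x_j)|<\epsilon$. Let $\mathcal N(F,\epsilon,m)$ be the least $N$ such that $F$ has an $\epsilon$-cover of size at most $N$ on every sequence of $m$ points. If there is no such $N$, the covering number is infinite and the bounds involving it hold trivially.

The covering numbers $\mathcal N_\infty$ of [1] are defined in the same way, with the further requirement that $C\subseteq F$. Since points may be repeated,

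$$\mathcal N(F,\epsilon,m)\le\mathcal N_\infty(F,\epsilon,m)\le\mathcal N_\infty(F,\epsilon,2m).\tag{1}$$

**Theorem 4.1** *Fix $\Gamma=(\gamma_1,\ldots,\gamma_k)$ with positive entries, $m\geq 1$ and $\delta\in(0,1)$. For every probability measure $P$ on $Z$, with $P^m$-probability at least $1-\delta$, both of the following statements hold:*

- *every $f\in\mathcal F$ satisfies*

$$\mathrm{er}_P(h_f)<\mathrm{er}_s^\Gamma(h_f)+\sqrt{\frac4m\left(\sum_{i=1}^k\ln\mathcal N(F_i,\gamma_i/2,m)+\ln\frac2\delta\right)};$$

- *every $f\in\mathcal F$ with $\mathrm{er}_s^\Gamma(h_f)=0$ satisfies*

$$\mathrm{er}_P(h_f)<\frac1m\left(\sum_{i=1}^k\log_2\mathcal N(F_i,\gamma_i/2,m)+\log_2\frac2\delta\right).$$

Theorem 4.1 of [1] has $8/m$ and $2/m$ in place of $4/m$ and $1/m$, and its covering numbers are $\mathcal N_\infty(F_i,\gamma_i/2,2m)$. By (1), it follows from the statement above.

We do not claim that the new constants are optimal. For classes of sets, Portier [15] obtains the same leading constant in the zero-error case, with the growth function evaluated at $2m$.

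The next theorem allows the margins to depend on the sample.

**Theorem 4.2** *Fix $m\ge1$ and $\delta\in(0,1)$. For every probability measure $P$ on $Z$, with $P^m$-probability at least $1-\delta$, both of the following statements hold for all $\Gamma\in(0,1]^k$:*

- *every $f\in\mathcal F$ satisfies*

$$\mathrm{er}_P(h_f)<\mathrm{er}_s^\Gamma(h_f)+\sqrt{\frac4m\left(\sum_{i=1}^k\ln\mathcal N(F_i,\gamma_i/4,m)+\ln\frac2\delta+\sum_{i=1}^k\ln\frac2{\gamma_i}\right)};$$

- *every $f\in\mathcal F$ with $\mathrm{er}_s^\Gamma(h_f)=0$ satisfies*

$$\mathrm{er}_P(h_f)<\frac1m\left(\sum_{i=1}^k\log_2\mathcal N(F_i,\gamma_i/4,m)+\log_2\frac2\delta+\sum_{i=1}^k\log_2\frac2{\gamma_i}\right).$$

By (1) again, this implies Theorem 4.2 of [1]. (There the range $(0,1]^k$ is specified in the proof. Some upper limit on the margins is needed, since otherwise the right-hand side of the second bound could be negative.)

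## 5 A special case: parallel perceptrons

Let $X=\{x\in\mathbb R^n:\|x\|\le R\}$, where $R>0$, and let every $F_i$ be the class

$$F=\{x\mapsto\langle w,x\rangle:\|w\|\le1\}.$$

When $g$ is the majority function, the $h_f$ are the parallel perceptrons of Auer, Burgsteiner and Maass [4], whose p-delta learning rule aims for a large margin at each unit. The following bounds hold for any $g$.

**Theorem 5.1** *With $X$ and the $F_i$ as above, write $S(\Gamma)=\sum_{i=1}^kR^2/\gamma_i^2$. Fix $m\ge 1$, $\delta\in(0,1)$ and a probability measure $P$ on $Z$.*

1. *For each fixed $\Gamma\in(0,1]^k$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\mathrm{er}_P(h_f)<\mathrm{er}_s^\Gamma(h_f)+\sqrt{\frac4m\left(4S(\Gamma)\ln(2m+1)+\ln\frac2\delta\right)}$$

   *and, if $\mathrm{er}_s^\Gamma(h_f)=0$,*

$$\mathrm{er}_P(h_f)<\frac1m\left(4S(\Gamma)\log_2(2m+1)+\log_2\frac2\delta\right).$$

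2. *With probability at least $1-\delta$, for all $\Gamma\in(0,1]^k$, every $f\in\mathcal F$ satisfies*

$$\mathrm{er}_P(h_f)<\mathrm{er}_s^\Gamma(h_f)+\sqrt{\frac4m\left(16S(\Gamma)\ln(2m+1)+\ln\frac2\delta+\sum_{i=1}^k\ln\frac2{\gamma_i}\right)}$$

   *and, if $\mathrm{er}_s^\Gamma(h_f)=0$,*

$$\mathrm{er}_P(h_f)<\frac1m\left(16S(\Gamma)\log_2(2m+1)+\log_2\frac2\delta+\sum_{i=1}^k\log_2\frac2{\gamma_i}\right).$$

This implies Theorem 5.1 of [1], where the leading constants are twice as large and the coefficients of $S(\Gamma)$ are $216\log(13m)$ and $864\log(18m)$, with logarithms to the corresponding bases.

## 6 Proofs

### Proof of Theorem 4.1

Several ingredients of the proof are known. The product $W_a$ below is the wealth of a gambler who bets a constant fraction, a device used for concentration and PAC-Bayes bounds in [12, 14], and our estimate of its logarithm is standard in online prediction [8]. The sum of suprema in (3) is of the kind introduced by Shtarkov [16] and related to risk bounds in [10]. Reading a power of the error as the probability of several mistakes, and then counting subsets, is also an established idea; Hanneke and Kontorovich [11], for instance, use it on an enlarged sample. Placing an intermediate loss between the error and the margin error is common to margin proofs [1, 5, 9]. What we have not found in earlier work is inequality (2) and its proof by expansion.

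Let $N=\prod_{i=1}^k\mathcal N(F_i,\gamma_i/2,m)$, which we may assume is finite, and write $p_f=\mathrm{er}_P(h_f)$. For $a\in[0,1]$, define the non-negative product

$$W_a(f,s)=\prod_{j=1}^m\Big(ap_f+1-a\ell_f^\Gamma(z_j)\Big).$$

We show that

$$\mathbb E\,\sup_{f\in\mathcal F}W_a(f,s)\le N,\tag{2}$$

and then deduce both bounds.

*Expanding the product.* For $J\subseteq\{1,\ldots,m\}$, put

$$\pi_J(f,s)=\prod_{j\in J}a\ell_f(z_j)\,\prod_{j\notin J}\big(1-a\ell_f^\Gamma(z_j)\big).$$

Let $\mathbb E_J$ denote integration over the $z_j$ with $j\in J$, the other points being held fixed. By independence, $\mathbb E_J$ turns each factor $a\ell_f(z_j)$ of $\pi_J$ into $ap_f$. Multiplying out $W_a$ therefore gives

$$W_a(f,s)=\sum_J\mathbb E_J\,\pi_J(f,s)\le\sum_J\mathbb E_J\sup_{f'\in\mathcal F}\pi_J(f',s).$$

The right-hand side does not depend on $f$, and $\mathbb E\,\mathbb E_J=\mathbb E$. Hence

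$$\mathbb E\,\sup_{f\in\mathcal F}W_a(f,s)\le\mathbb E\sum_J\sup_{f\in\mathcal F}\pi_J(f,s).\tag{3}$$

*Bounding the sum.* Fix $s$, and take a smallest $\gamma_i/2$-cover of each $F_i$ on $x_1,\ldots,x_m$. Assign to each $f\in\mathcal F$ a $k$-tuple of cover elements approximating its constituents. This partitions $\mathcal F$ into at most $N$ cells, and any $f,f'$ in the same cell satisfy $|f_i(x_j)-f_i'(x_j)|<\gamma_i$ for all $i$ and $j$.

Consider one cell $K$, and let $t_j=\max_{f'\in K}\ell_{f'}(z_j)$. If some $f\in K$ has $\ell_f^\Gamma(z_j)=0$, then $|f_i(x_j)|\ge\gamma_i$ for all $i$. Every $f'\in K$ then has the same $k$ signs at $x_j$ as $f$, so it too classifies $z_j$ correctly, and $t_j=0$. Thus

$$\ell_f(z_j)\le t_j\le\ell_f^\Gamma(z_j)\qquad\text{for all } f\in K \text{ and all } j.$$

It follows that

$$\sum_J\sup_{f\in K}\pi_J(f,s)\le\sum_J\prod_{j\in J}at_j\prod_{j\notin J}(1-at_j)=\prod_{j=1}^m(at_j+1-at_j)=1.$$

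Since $\pi_J\ge0$, its supremum over $\mathcal F$ is at most the sum of its suprema over the cells. The sum in (3) is therefore at most $N$ for every $s$, which proves (2).

*Applying Markov's inequality.* Let $L=\ln(2N/\delta)$ and $a=\min\{1/2,\sqrt{L/m}\}$. By (2), each of $\sup_fW_1$ and $\sup_fW_a$ reaches $2N/\delta$ with probability at most $\delta/2$. So, with probability at least $1-\delta$,

$$W_1(f,s)<2N/\delta\quad\text{and}\quad W_a(f,s)<2N/\delta\qquad\text{for all }f\in\mathcal F.$$

Fix such a sample. If $\mathrm{er}_s^\Gamma(h_f)=0$ then, since $2^p\le1+p$ on $[0,1]$,

$$2^{mp_f}\le(1+p_f)^m=W_1(f,s)<2N/\delta,$$

which is the second bound.

The first bound states that $p_f-\mathrm{er}_s^\Gamma(h_f)<2\sqrt{L/m}$. This is trivial if $\sqrt{L/m}>1/2$, so assume that $a=\sqrt{L/m}$. Each factor of $W_a$ is $1+u$ with $u=a(p_f-\ell_f^\Gamma(z_j))$. Here $|u|\le a\le1/2$, so $\ln(1+u)\ge u-u^2\ge u-a^2$. Summing over $j$,

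$$ma^2=L>\ln W_a(f,s)\ge ma\big(p_f-\mathrm{er}_s^\Gamma(h_f)\big)-ma^2.$$

Hence $p_f-\mathrm{er}_s^\Gamma(h_f)<2a$, as required. $\square$

### Proof of Theorem 4.2

We use directly the union bound that underlies the 'sieve' of [1, 5]. For each $\beta\in\{1/2,1/4,1/8,\ldots\}^k$, apply Theorem 4.1 with margins $\beta$ and with $\delta\prod_i\beta_i$ in place of $\delta$. Since $\sum_\beta\prod_i\beta_i=1$, all the conclusions hold together with probability at least $1-\delta$.

Given $\Gamma\in(0,1]^k$, choose $\beta$ in this grid with $\gamma_i/2\le\beta_i<\gamma_i$ for each $i$. Then

$$\mathrm{er}_s^\beta(h_f)\le\mathrm{er}_s^\Gamma(h_f),\qquad\mathcal N(F_i,\beta_i/2,m)\le\mathcal N(F_i,\gamma_i/4,m),\qquad\frac1{\beta_i}\le\frac2{\gamma_i}.$$

The two bounds for $\beta$ therefore imply the two stated bounds for $\Gamma$. $\square$

### Proof of Theorem 5.1

It suffices to show that the linear class $F$ satisfies

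$$\mathcal N(F,\epsilon,m)\le(2m+1)^{R^2/\epsilon^2}.\tag{4}$$

Part 1 then follows from Theorem 4.1 on taking $\epsilon=\gamma_i/2$, and part 2 from Theorem 4.2 on taking $\epsilon=\gamma_i/4$. We prove (4) by the perceptron convergence argument [13]. The idea of obtaining covers from such arguments appears in Zhang [18], whose bound is the one quoted in [1].

Fix $x_1,\ldots,x_m\in X$ and $w$ with $\|w\|\le1$. Start from $v=0$. As long as some $y\in\{\pm x_1,\ldots,\pm x_m\}$ has $\langle w-v,y\rangle\ge\epsilon$, replace $v$ by $v+(\epsilon/R^2)y$. Each step reduces $\|w-v\|^2$ by

$$\frac{2\epsilon}{R^2}\langle w-v,y\rangle-\frac{\epsilon^2}{R^4}\|y\|^2\ge\frac{\epsilon^2}{R^2}.$$

Initially $\|w-v\|^2\le1$, so the process stops after at most $T=\lfloor R^2/\epsilon^2\rfloor$ steps. At that point $|\langle w,x_j\rangle-\langle v,x_j\rangle|<\epsilon$ for every $j$.

The final $v$ is $\epsilon/R^2$ times a sum of $T$ vectors from $\{0,\pm x_1,\ldots,\pm x_m\}$. There are at most $(2m+1)^T$ such sums, and the corresponding linear functions form an $\epsilon$-cover of $F$ on $x_1,\ldots,x_m$. This proves (4). $\square$
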